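# Exact Minimax Constants for Clustering with a Path Version of DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the two clusters at the first split of a Hölder density. Sriperumbudur and Steinwart obtained the rate for this problem up to logarithmic factors. We give a version of DBSCAN that tests short paths in place of single points, and we prove lower bounds. In every dimension $d\ge2$ the algorithm attains the minimax risk, including its constant, on an explicit range of classes. Without any additional geometric assumption, its risk is asymptotically within a factor smaller than $2^{1/d}$ of the minimax risk.

## 1 Introduction

DBSCAN (Ester et al., 1996) keeps the points at which the data are dense and links those that are close. Following Steinwart (2011), Sriperumbudur and Steinwart (2012) modified it to find the first level $\rho^*$ at which the level sets of the density $h$ split, together with the two resulting clusters. Suppose that $h$ is $\alpha$-Hölder with constant $L$ and that $\{|h-\rho^*|\le s\}$ has volume at most $cs^\theta$. Their main result, Theorem 4.2, bounds the volume of the symmetric differences between estimated and true clusters by a multiple of
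$$(\log n/n)^{\alpha\theta/(2\alpha+d)}(\log\log n)^\theta .$$
They argue by comparison with level set estimation (Rigollet and Vert, 2009) that the power of $n$ is optimal. Our goal is to determine the risk itself.

Later work went in other directions. Steinwart (2015) and Steinwart et al. (2023) replaced smoothness by geometric assumptions and chose the bandwidth from the data. The first of these papers conjectures that its rates are optimal up to logarithms. Chaudhuri et al. (2014) and Wang et al. (2019) proved upper and lower bounds for separating the branches of the cluster tree. To our knowledge, no asymptotically exact risk is known for the clusters at the first split.

We show that the risk depends on two exponents. Roughly speaking, at the relevant resolution $r$ the clusters come close to each other in $r^{-a}$ places, and a path inside a level set has to pass $r^{-b}$ narrow places. Our algorithm has risk at most
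$$(1+o(1))\;c\left(\frac{2\rho^*L^{d/\alpha}(\sqrt a+\sqrt b)^2}{(2\alpha+d)\,J}\cdot\frac{\log n}{n}\right)^{\frac{\alpha\theta}{2\alpha+d}}$$
when $\rho^*>0$ and $a+b>0$, where $J$ is an explicit ratio of Gamma functions. If $a+b\le d-\alpha\theta$, no estimator does better, even one that is told $\rho^*$. The values $a=b=d-\alpha\theta$ require no assumption beyond those above, and for them our two bounds differ by the factor $2^{\alpha\theta/(2\alpha+d)}$. We do not close this remaining gap. The results are asymptotic, and we make no claim about moderate sample sizes.

Exact constants are classical for estimation in the supremum norm, where they come from an optimal recovery problem solved by a radial bump (Korostelev, 1993; Donoho, 1994; Korostelev and Nussbaum, 1999). Bubenik et al. (2009) transferred such a constant to an upper bound for persistence diagrams. Clustering leads to a different extremal problem, namely to find the cheapest way for an arbitrary path to cross an arbitrary wall. We solve it with the isoperimetric inequality in a ball.

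Several other ingredients have earlier sources. Our pilot step is the scan of Steinwart (2011), and testing along paths is the subject of Arias-Castro et al. (2008). A chain of candidate gaps occurs in the lower bound of Chaudhuri et al. (2014). Thresholds that are sums of two square roots of logarithms are familiar from support recovery (Butucea et al., 2018).

Section 2 defines the classes and solves the extremal problem. Section 3 presents the algorithm and analyzes the level it returns. Section 4 contains the upper and lower bounds.

## 2 Preliminaries: Clusters, contacts, and necks

Fix $d\ge2$, $\alpha\in(0,1]$, $\theta\in(0,1/\alpha]$, constants $L,c,\lambda>0$, and a closed cube $X\subset\mathbb R^d$. Distances are Euclidean, $\mu$ is Lebesgue measure, and $T_v(A)$ is the closed $v$-neighborhood of $A$. Put
$$q=2\alpha+d,\quad d_*=d-\alpha\theta,\quad \delta=\Big(\frac{\log n}n\Big)^{1/q},\quad \varepsilon=\delta^\alpha,\quad K=\big\lfloor\sqrt{\log\log n}\big\rfloor,\quad r=K\delta .$$
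Fix any sequence $g_n\to0$ with $g_n\ge K\varepsilon$. All statements are for sufficiently large $n$, and all $o$ and $O$ terms are uniform over the densities considered.

**Clusters.** For continuous $h$ we use the level sets $M_\rho=\{x\in X:h(x)\ge\rho\}$, a simplification suggested by Sriperumbudur and Steinwart (2012).

**Definition 2.1.** The density $h$ is *clustered between* $\rho^*\ge0$ and $\rho^{**}>\rho^*$ if $M_\rho$ is connected for $\rho\le\rho^*$ and, for $\rho\in(\rho^*,\rho^{**}]$, has exactly two components, each of which meets $M_{\rho^{**}}$. The *clusters* $A_1^*,A_2^*$ are the increasing unions of these components as $\rho\searrow\rho^*$.

**Definition 2.2.** The class $\mathcal H_n$ consists of the probability densities $h$ on $\mathbb R^d$ that vanish outside $X$, are clustered between levels $\rho^*\le\lambda$ and $\rho^{**}\ge\rho^*+g_n$, and satisfy
$$|h(x)-h(y)|\le L|x-y|^\alpha\qquad(x,y\in\mathbb R^d),\tag{1}$$
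$$\mu(\{x\in X:|h(x)-\rho^*|\le s\})\le cs^\theta\qquad(s>0).\tag{2}$$

These are the assumptions of the earlier Theorem 4.2, on a cube and with (1) required across its boundary. For $g_n=K\varepsilon$ the condition on $\rho^{**}-\rho^*$ is weaker than the one used there. The restriction $\theta\le1/\alpha$ costs nothing, because $T_v(\partial A_1^*)\cap X$ has volume at least of order $v$.

By (1), the densities in $\mathcal H_n$ are uniformly bounded. The clusters are disjoint, open and connected, and their union is $\{h>\rho^*\}$. Each contains an open ball of radius $(g_n/L)^{1/\alpha}\ge L^{-1/\alpha}r$.

The loss of an estimate $(B_1,B_2)$ is
$$\mathcal L=\mu(B_1\triangle A_1^*)+\mu(B_2\triangle A_2^*),$$
minimized over the two numberings.

**Contacts and necks.** The following two numbers govern the constant in the risk.

**Definition 2.3.** The *contact number* of $h\in\mathcal H_n$ is the least number of $r$-balls that cover the contact set $\{x\in A_1^*:\operatorname{dist}(x,A_2^*)\le r\}$.

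The *neck number* is the least $N$ with the following property. For every $\rho\in[\rho^*,\rho^*+r^\alpha]$, any two points of a component of $M_\rho$ lie in a connected set $\Gamma\subset M_\rho$ whose narrow part $\{z\in\Gamma:\inf_{B(z,r)}h<\rho\}$ is covered by $N$ balls of radius $r$.

For $a,b\in[0,d_*]$, the class $\mathcal H_n(a,b)$ consists of those $h\in\mathcal H_n$ with contact number at most $r^{-a}\log n$ and neck number at most $r^{-b}\log n$.

For example, $b=0$ is allowed if each component of these level sets is a union of boundedly many convex bodies that contain balls of a fixed radius. Indeed, on a segment from a point of such a body to the center of its ball, the narrow part has length $O(r)$.

**Lemma 2.4.** *Both numbers are $O(r^{-d_*})$ on $\mathcal H_n$. In particular, $\mathcal H_n(d_*,d_*)=\mathcal H_n$.*

*Proof.* The contact set and all narrow parts lie in $\{x\in X:0\le h(x)-\rho^*\le(1+L)r^\alpha\}$. Take a maximal $r$-separated subset of this set. The open $r/2$-balls around its points are disjoint, meet $X$ in volume of order $r^d$, and lie in $\{|h-\rho^*|\le(1+2L)r^\alpha\}$. Now apply (2). ∎

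**The cost of a crossing.** Write $x=(x_1,x')$, let $\mathrm{vol}_{d-1}$ be the volume of the unit ball of $\mathbb R^{d-1}$, and define
$$J=\int_{\mathbb R^d}\big(1-|x_1|^\alpha-|x'|^\alpha\big)_+^2\,dx=\frac{4\,\mathrm{vol}_{d-1}\,\Gamma(1+\frac1\alpha)\,\Gamma(1+\frac{d-1}\alpha)}{\Gamma(3+\frac d\alpha)},$$
$$\kappa(\rho,a,b)=\left(\frac{2\rho L^{d/\alpha}(\sqrt a+\sqrt b)^2}{qJ}\right)^{\alpha/q}.$$

We need two classical facts about the perimeter $\operatorname{Per}(F;U)$ of a set $F$ in an open set $U$.

- If $U$ is a ball of radius $p$ and $\mu(F\cap U)=\mu(U)/2$, then $\operatorname{Per}(F;U)\ge \mathrm{vol}_{d-1}p^{d-1}$. This is the relative isoperimetric inequality in a ball (Bokowski and Sperner, 1979; Maz'ya, 2011).
- If $f$ is Lipschitz and $U$ is bounded, then $\int_U|\nabla f|\,d\mu=\int\operatorname{Per}(\{f>y\};U)\,dy$. This is the coarea formula (Evans and Gariepy, 1992).

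**Lemma 2.5.** *Let $\Delta>0$ and $\sigma=(\Delta/L)^{1/\alpha}$. Let $\psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $\gamma$ be a continuous curve from a point with $\psi=-\sigma$ to a point with $\psi=\sigma$. Then*
$$\int\big(\Delta-L\operatorname{dist}(x,\gamma)^\alpha-L|\psi(x)|^\alpha\big)_+^2\,dx\ \ge\ J\Delta^2\sigma^d .$$

Equality holds when $\psi(x)=x_1$ and $\gamma$ runs along the first axis.

*Proof.* By scaling, assume $\Delta=L=1$. Let $p,v>0$ with $p+v\le1$, put $U=\{\operatorname{dist}(\cdot,\gamma)<p\}$, and fix $y\in(-v,v)$. Slide an open ball of radius $p$ along $\gamma$. It starts inside $\{\psi<y\}$ and ends inside $\{\psi>y\}$, so at some time $\{\psi>y\}$ occupies exactly half of it. Hence $\operatorname{Per}(\{\psi>y\};U)\ge \mathrm{vol}_{d-1}p^{d-1}$.

The truncation of $\psi$ to $[-v,v]$ has gradient of norm at most one, and this gradient vanishes almost everywhere on $\{|\psi|\ge v\}$. The coarea formula therefore gives
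$$\mu(\{\operatorname{dist}(\cdot,\gamma)<p,\ |\psi|<v\})\ge 2v\,\mathrm{vol}_{d-1}p^{d-1}.$$
For $A,B\ge0$, the number $(1-A-B)_+^2$ is twice the area of $\{(y,z):y>A,\ z>B,\ y+z<1\}$. Moreover, $y+z<1$ implies $y^{1/\alpha}+z^{1/\alpha}<1$. By Fubini's theorem, the integral in the lemma is at least
$$4\,\mathrm{vol}_{d-1}\iint_{y,z>0,\ y+z<1}y^{(d-1)/\alpha}z^{1/\alpha}\,dy\,dz .$$
This Dirichlet integral is the Gamma expression above. In the straight configuration the volume bound is an equality, which also proves the formula for $J$. ∎

## 3 The Clustering Algorithm

Put
$$\nu=\sqrt{\log n/n},\qquad \omega=K^{-1/(8q)},\qquad w=\omega^2\delta,\qquad \xi=\omega^\alpha\varepsilon,\qquad u=\omega K\varepsilon .$$
We use these choices through the relations
$$w^\alpha\ll\xi\ll\varepsilon\ll u\ll g_n,\qquad \delta\ll Kw\ll r,\qquad (Kw)^\alpha\ll u,\qquad \varepsilon\ll r^\alpha\le g_n,$$
$$w^d\xi^2\ge K^{-1/4}\nu^2,\qquad w^du^2\ge K\nu^2,$$
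where $\ll$ means that the ratio tends to zero.

*Cells* are the closed cubes of a grid of side $w$. On each cell, $h$ varies by at most $\xi$. Given a sample $D$ of size $n$, let $\hat h(Q)=|D\cap Q|/(nw^d)$, and let $\bar h(Q)$ be its mean. We regard both as step functions and write $\|\cdot\|_V$ for the norm of $L_2(V)$. The *window* $V(Q)$ is the cube of $(4K+1)^d$ cells centered at $Q$.

A *walk* is a finite sequence of cells meeting $X$ in which consecutive cells touch. A *stretch* is the set of cells in a consecutive part of a walk, provided this set has at most $K$ elements. If $h\ge\rho$ on a stretch $S$, then $h\ge\rho-L\operatorname{dist}(\cdot,S)^\alpha$ everywhere. The *deficiency* measures how strongly the data contradict this:
$$\operatorname{def}_\rho(S)^2=w^d\sum_{Q':\,\operatorname{dist}(Q',S)<Kw}\big(\rho-L\operatorname{dist}(Q',S)^\alpha-\hat h(Q')\big)_+^2 .$$
All cells in this sum lie in $V(Q)$, for every $Q\in S$.

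Given a threshold $t$, we use the following terms at level $\rho$.

- A cell $Q$ is *interior* if at most $\sqrt K$ cells of $V(Q)$ have $\hat h<\rho$.
- A stretch $S$ is *core* if it contains an interior cell or $\operatorname{def}_\rho(S)\le t$.
- A walk is *admissible* if all its stretches are core.
- A cell $Q$ is *safe* if $\operatorname{def}_\rho(\{Q\})=0$.

Each property persists when $\rho$ is lowered. Since $\operatorname{def}_\rho(S\cup S')^2\le\operatorname{def}_\rho(S)^2+\operatorname{def}_\rho(S')^2$, we have a gluing rule:

**(G)** A stretch consisting of safe cells, or of a core stretch and safe cells, is core. In particular, an admissible walk remains admissible when safe cells are appended at its ends.

> **Algorithm 1.** *Input:* $D$, $\alpha$, $L$, $b$.
>
> 1. For $\rho=0,u,2u,\dots$, form the union of the cells meeting $X$ with $\hat h\ge\rho$. Stop at the first level $\rho_0$ at which two of its components each contain a cell with $\hat h\ge\rho_0+8u$. Choose such cells as *seeds* $Z_1,Z_2$. If there is no such level, return empty sets.
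> 2. Set $t=\big(\sqrt{2b\rho_0/q}+2/K\big)\nu$.
> 3. Let $\rho_D$ be the supremum of the levels at which an admissible walk joins $Z_1$ to $Z_2$.
> 4. Assign a cell $Q$ to $B_i$ if $\hat h(Q)\ge\rho_D+6\xi$ and, at level $\rho_D+\xi$, an admissible walk joins $Q$ to $Z_i$ but none joins it to the other seed.
> 5. Return $\rho_D$, $B_1\cap X$ and $B_2\cap X$.

The algorithm does not use $a$, $c$, $\theta$ or $\lambda$. It also needs only $O(n)$ arithmetic operations. Indeed, the stretches ending at a given step of a walk are the initial segments of the list of the last $K$ distinct cells, ordered by most recent visit. There are at most $(3^dK)^K=n^{o(1)}$ such lists per cell. Steps 3 and 4 are thus bottleneck path and reachability problems in a graph of size $n^{d/q+o(1)}$.

We begin the analysis with the stochastic estimates. Call a cell *noisy* if $|\hat h-\bar h|>\xi$ on it, and put $p_n=\exp(-\sqrt{\log n})$.

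**Lemma 3.1.** *Let $h\in\mathcal H_n$.*

*i) There is an event $E$ of probability at least $1-n^{-2}$ on which $|\hat h(Q)-h(x)|\le u$ for all cells $Q$ and all $x\in Q$, and every window contains at most $\sqrt K$ noisy cells.*

*ii) A given window contains a noisy cell with probability at most $p_n$.*

*iii) Let $e\in[0,d]$. Let $F$ be a deterministic set that is covered by $r^{-e}\log n$ balls of radius $r$ and on which $h\le\rho^*+(1+L)r^\alpha$. With probability at least $1-p_n$, all cells $Q$ meeting $F$ satisfy*
$$\|\hat h-\bar h\|_{V(Q)}\le\big(\sqrt{2e\rho^*/q}+1/K\big)\nu .$$

*Proof.* Let $V$ be a union of $k$ cells on which $h\le H$. A step function $f$ on $V$ with $\|f\|_V=1$ satisfies $|f|\le w^{-d/2}$ and $\int f^2h\,d\mu\le H$. Apply Bernstein's inequality to the members of a $\beta$-net of these functions, $0<\beta<1$. This gives
$$P^n\big(\|\hat h-\bar h\|_V>x\big)\le(3/\beta)^k\exp\Big(-\frac{n(1-\beta)^2x^2}{2(H+xw^{-d/2})}\Big).\tag{3}$$

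For i) and ii), take $\beta=1/2$. Only $O(n)$ cells and windows meet $X$. The first claim in i) follows from (3) for single cells with $x=\sqrt K\nu/2\le w^{d/2}u/2$. On any $\lfloor\sqrt K\rfloor+1$ noisy cells the norm exceeds $x=K^{1/8}\nu$. There are $n^{1+o(1)}$ ways to choose so many cells in a common window, so (3) gives the second claim. For ii), use single cells and $x=K^{-1/8}\nu\le w^{d/2}\xi$.

For iii), at most $n^{e/q}\log^2n$ cells meet $F$. Take $\beta=K^{-2}$ and let $x$ be the asserted bound. On the windows concerned we may take $H=\rho^*+O(r^\alpha)$, so $H':=H+xw^{-d/2}$ exceeds $\rho^*$ by at most a negative power of $n$. Therefore
$$(1-\beta)x\ge\big(\sqrt{2eH'/q}+1/(2K)\big)\nu .$$
The exponential in (3) is then at most $n^{-e/q}\exp(-\log n/(8K^2H'))$, and a union bound finishes the proof. ∎

Call a cell *high* if it meets $M_{\rho^*+6u}$. The next lemma remains valid if the algorithm receives wrong values of $L$ and $b$.

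**Lemma 3.2.** *On $E$, Step 1 succeeds, $|\rho_0-\rho^*|\le2u$, and after renumbering $Z_i\subset A_i^*\cap M_{\rho^*+6u}$. Every cell meeting $M_\rho$ is safe at level $\rho-2u$. Consequently, every high cell lies in some $A_i^*$ and is joined to $Z_i$ by a walk of high cells, all of which are safe at level $\rho^*+4u$.*

*Proof.* At the scanned level in $(\rho^*+u,\rho^*+2u]$, all retained cells lie in $A_1^*\cup A_2^*$. Both clusters contain cells with $\hat h\ge\rho^{**}-u$. So the scan stops, and $\rho_0\le\rho^*+2u$.

On the seeds, $h\ge\rho_0+7u$. Every cell meeting $M_{\rho_0+u}$ is retained at level $\rho_0$, so the seeds lie in different components of $M_{\rho_0+u}$. Hence $\rho_0+u\in(\rho^*,\rho^{**}]$, and the first assertion follows.

If $Q$ meets $M_\rho$ and $\operatorname{dist}(Q',Q)<Kw$, then $\hat h(Q')\ge\rho-u-O((Kw)^\alpha)\ge\rho-2u$. Thus $Q$ is safe at that level. The last assertion holds because $A_i^*\cap M_{\rho^*+6u}$ is connected. ∎

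In particular, on $E$,
$$\big(\sqrt{2b\rho^*/q}+1/K\big)\nu<t<\big(\sqrt{2b\rho^*/q}+3/K\big)\nu.\tag{4}$$
If all cells of $S$ meet $M_\rho$, then $h\ge\rho-\xi$ on $S$, and (1) gives
$$\rho-3\xi-L\operatorname{dist}(Q',S)^\alpha\le\bar h(Q')-\xi\qquad\text{for every cell }Q'.\tag{5}$$
These two facts show that true connections are accepted at almost their true level.

**Lemma 3.3.** *Fix $h\in\mathcal H_n(a,b)$, a level $\rho\in[\rho^*,\rho^*+r^\alpha]$, and two cells meeting the same component of $M_\rho$. On $E$, outside an event of probability at most $p_n$, they are joined by a walk of cells meeting $M_\rho$ that is admissible at level $\rho-3\xi$.*

*Proof.* Choose a point of the component in each cell, and take $\Gamma$ from Definition 2.3. Since $\Gamma$ is connected, some walk of cells meeting $\Gamma$ joins the two cells. Apply Lemma 3.1 iii) to the narrow part of $\Gamma$, with $e=b$.

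Let $S$ be a stretch of the walk and $Q\in S$. If $Q$ meets the narrow part, then (5) and (4) give $\operatorname{def}_{\rho-3\xi}(S)\le\|\hat h-\bar h\|_{V(Q)}\le t$. Otherwise $h\ge\rho$ on an $r$-ball containing $V(Q)$. Then only noisy cells of $V(Q)$ can have $\hat h<\rho-3\xi$, so $Q$ is interior. ∎

Define $\Delta$ and $\sigma=(\Delta/L)^{1/\alpha}$ by
$$\sqrt{J\Delta^2\sigma^d}=\big(\sqrt{2\rho^*/q}\,(\sqrt a+\sqrt b)+4/K\big)\nu.\tag{6}$$
Then $\Delta=(\kappa(\rho^*,a,b)+o(1))\varepsilon$ and $\sigma=O(\delta)$.

**Theorem 3.4.** *Let $h\in\mathcal H_n(a,b)$.*

*i) On $E$ we have $|\rho_D-\rho^*|\le2u$. This holds even if the inputs $L$ and $b$ are replaced by arbitrary fixed values $L'>0$ and $b'\ge0$.*

*ii) With the correct inputs, on $E$ and outside an event of probability at most $2p_n$,*
$$\rho^*-3\xi\le\rho_D\le\rho^*+\Delta+3\xi .$$

*Proof.* The set $M_{\rho^*}$ is connected, and the cells meeting it are safe at level $\rho^*-2u$. This gives the lower bound in i). For the lower bound in ii), fix cells $Y_i$ meeting $A_i^*\cap M_{\rho^{**}}$. Apply Lemma 3.3 to $Y_1,Y_2$ at level $\rho^*$, and extend the walk to the seeds by Lemma 3.2 and (G).

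For the upper bounds, suppose that a walk from $Z_1$ to $Z_2$ is admissible at a level $\rho\ge\rho^*+\Delta+3\xi$. Put
$$\psi(x)=\operatorname{dist}(x,\mathbb R^d\setminus A_2^*)-\operatorname{dist}(x,\mathbb R^d\setminus A_1^*).$$
Every segment from one cluster to the other contains a point outside both, so $\psi$ is 1-Lipschitz. By (1), $h\le\rho^*+L|\psi|^\alpha$.

The polygon through the centers of the cells of the walk therefore starts in $\{\psi<-\sigma\}$ and ends in $\{\psi>\sigma\}$. It contains an arc $\gamma$ from $\psi=-\sigma$ to $\psi=\sigma$ on which $|\psi|\le\sigma$. The corresponding consecutive part of the walk covers $\gamma$, and each of its cells meets $\gamma$. On these cells, $h\le\rho^*+\Delta+\xi$.

*This part has fewer than $K$ distinct cells.* Otherwise it contains a stretch with exactly $K$ cells. At least $K-\sqrt K$ of them are not noisy and so have $\hat h\le\rho-\xi$. Hence none of the $K$ cells is interior. Moreover, the squared deficiency is at least $(K-\sqrt K)K^{-1/4}\nu^2$, whereas $t=O(\nu)$. This contradicts admissibility. So the part forms a single stretch $S$.

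*No cell $Q\in S$ is interior.* For $j=K,\dots,2K$, consider the surface of the cube with half-side $jw$ that is concentric with $Q$. Each cluster has a point inside this cube, namely an endpoint of $\gamma$. Each also has a point outside, since it contains a ball of radius $L^{-1/\alpha}r\gg Kw$. So the surface meets both clusters.

As $d\ge2$, the surface is connected, and it must contain a point with $h\le\rho^*$. These points lie in $K+1$ different cells of $V(Q)$. All but at most $\sqrt K$ of those cells have $\hat h\le\rho^*+2\xi<\rho$, which proves the claim.

It follows that $\operatorname{def}_\rho(S)\le t$. Some cell of $S$ contains a zero of $\psi$ and thus has $\hat h\le\rho^*+u$. For $\rho=\rho^*+2u$, this cell alone gives $\operatorname{def}_\rho(S)\ge w^{d/2}u\ge\sqrt K\nu>t$. This proves i), since the values of the inputs have played no role so far.

For ii), take $\rho=\rho^*+\Delta+3\xi$ and apply Lemma 3.1 iii) to the contact set, with $e=a$. The starting point of $\gamma$ belongs to that set because $S$ has diameter less than $r$. Let $Q\in S$ contain this point. For every cell $Q'$ and every $x\in Q'$,
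$$\rho-L\operatorname{dist}(Q',S)^\alpha-\bar h(Q')\ \ge\ \Delta-L\operatorname{dist}(x,\gamma)^\alpha-L|\psi(x)|^\alpha .$$
The right side is positive only within distance $\sigma<Kw$ of $\gamma$. Lemma 2.5, (6) and (4) now give
$$\operatorname{def}_\rho(S)\ge\sqrt{J\Delta^2\sigma^d}-\|\hat h-\bar h\|_{V(Q)}\ge\big(\sqrt{2b\rho^*/q}+3/K\big)\nu>t,$$
a contradiction. ∎

## 4 Rates and Exact Constants

We now turn the bound on the level into a bound on the clusters.

**Theorem 4.1.** *Let $a,b\in[0,d_*]$. Uniformly over $h\in\mathcal H_n(a,b)$, Algorithm 1 satisfies*
$$\mathbb E_h\mathcal L\le\big(c\,\kappa(\rho^*,a,b)^\theta+o(1)\big)\Big(\frac{\log n}n\Big)^{\frac{\alpha\theta}{2\alpha+d}},$$
*and $\mathcal L$ itself obeys such a bound with probability tending to one.*

*If the algorithm is run with arbitrary fixed values in place of $L$ and $b$, then uniformly over $\mathcal H_n$ we still have $\mathcal L=o((K\varepsilon)^\theta)$ with probability at least $1-n^{-2}$.*

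By the last statement, knowledge of $\alpha$ alone already gives a faster rate than that of Sriperumbudur and Steinwart (2012).

*Proof.* We work on $E$ and first allow arbitrary inputs. A high cell in $A_i^*$ has $\hat h\ge\rho^*+5u\ge\rho_D+6\xi$. At level $\rho_D+\xi$ it is joined to $Z_i$ by safe cells. If an admissible walk also joined it to the other seed, (G) would contradict the definition of $\rho_D$. So the cell is assigned to $B_i$.

A cell containing a point with $h<\rho^*-6u$ misses both clusters. It has $\hat h<\rho^*-5u$, so it is not assigned.

Call the remaining cells that meet $X$ *middle* cells. By (2), they cover a part of $X$ of volume at most $c(6u)^\theta$. Hence
$$\mathcal L\le2c(6u)^\theta\quad\text{on }E,\tag{7}$$
which proves the last statement.

Now let the inputs be correct, and assume the conclusion of Theorem 3.4 ii). Take $Y_i$ as in its proof. For a middle cell $Q\subset A_i^*$, put
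$$\rho_Q=\min\{\textstyle\min_Qh,\ \rho^*+r^\alpha\}.$$
Call a middle cell $Q$ *bad* if $V(Q)$ contains a noisy cell, or if $Q\subset A_i^*$ and the exceptional event of Lemma 3.3 for $\rho_Q,Q,Y_i$ occurs. Each middle cell is bad with probability at most $2p_n$. Let $Q$ be a middle cell that is not bad.

If $\hat h(Q)<\rho_D+6\xi$, then $Q$ is not assigned, and $h\le\rho^*+\Delta+11\xi$ on $Q$. Its contribution to the loss is
$$\mu\big(Q\cap\{0<h-\rho^*\le\Delta+11\xi\}\big).$$

If $\hat h(Q)\ge\rho_D+6\xi$, then $h\ge\rho_D+4\xi>\rho^*$ on $Q$. So $Q\subset A_i^*$ for some $i$, and $\rho_Q-3\xi\ge\rho_D+\xi$. By Lemmas 3.2 and 3.3 and (G), a walk that is admissible at level $\rho_D+\xi$ leads from $Z_i$ to $Q$. Each of its cells is high or meets $M_{\rho_Q}$.

Suppose that a second walk, admissible at the same level, leads from $Q$ to the other seed. A stretch across the junction of the two walks has the form $S_1\cup S_2$, where $S_j$ is a stretch of the $j$th walk and contains $Q$. The stretch $S_2$ is core. The cells of $S_1$ are safe: for high cells this is Lemma 3.2, and for the others it follows from (5), since $V(Q)$ has no noisy cell. By (G) the concatenation is admissible at level $\rho_D+\xi$, which is impossible. Thus $Q$ is assigned to $B_i$ and contributes no loss.

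By (2), we conclude that
$$\mathcal L\le c(\Delta+11\xi)^\theta+2\sum_{Q\text{ bad}}\mu(Q\cap X).$$
The sum has expectation $O(p_nu^\theta)=o(\varepsilon^\theta)$, so Markov's inequality gives the statement in probability. By (7), the excluded events add only $O(p_nu^\theta+n^{-2})=o(\varepsilon^\theta)$ to the expected loss. ∎

Let $\mathcal R_n(a,b)$ be the infimum, over all estimators, of $\sup_{h\in\mathcal H_n(a,b)}\mathbb E_h\mathcal L$. For a lower bound we need conditions that keep the classes from being empty.

**Theorem 4.2.** *Assume $\int(\lambda-\frac L2|x|^\alpha)_+\,dx<1$. Assume also that $X\supset B(0,R_0)$ and $c\ge c_0$, for suitable constants $R_0=R_0(\alpha,L,\lambda,d)$ and $c_0=c_0(\alpha,\theta,L,\lambda,X)$. If $a,b\ge0$ and $0<a+b\le d_*$, then*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac{\alpha\theta}{2\alpha+d}}\mathcal R_n(a,b)=c\,\kappa(\lambda,a,b)^\theta .$$
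*The limit is the same if the class is restricted to densities with $\rho^*=\lambda$.*

So the logarithm, which is absent from the rate for plain level set estimation, is necessary even when the split level is known. It is the price of deciding to which cluster a region belongs.

Combining both theorems with Lemma 2.4, and taking $(a,b)=(d_*,0)$ and $(d_*/2,d_*/2)$ in Theorem 4.2, gives the following.

**Corollary 4.3.** *Let the conditions of Theorem 4.2 on $\lambda$, $X$ and $c$ hold, and put*
$$\Psi_n=c\left(\frac{2\lambda L^{d/\alpha}(d-\alpha\theta)}{(2\alpha+d)J}\cdot\frac{\log n}n\right)^{\frac{\alpha\theta}{2\alpha+d}}.$$

*i) Over the densities in $\mathcal H_n$ with neck number at most $\log n$, the minimax risk is $(1+o(1))\Psi_n$.*

*ii) Over all of $\mathcal H_n$, it lies between $(2^{\alpha\theta/q}-o(1))\Psi_n$ and $(4^{\alpha\theta/q}+o(1))\Psi_n$.*

For instance, if $d=2$ and $\alpha=\theta=1$, then $J=1/3$ and $\Psi_n=c\,(3\lambda L^2\log n/(2n))^{1/4}$. The bounds in ii) then differ by less than 19 percent.

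*Proof of Theorem 4.2.* The upper bound is Theorem 4.1. For the lower bound we put a large plateau between two peaks, with $m$ walls on each side. All walls but one have a bridge at one of $N$ possible sites. The plateau belongs to one cluster or the other, depending on the side on which the bridge is missing.

*Step 1: the layout.* Fix $\eta\in(0,1)$. In this proof,
$$\ell=\frac{\log n}q,\qquad \Delta=(1-\eta)^{\alpha/q}\kappa(\lambda,a,b)\,\varepsilon,\qquad\sigma=(\Delta/L)^{1/\alpha}.$$
Choose $a'\in((1-\eta)a,a)$, or $a'=0$ if $a=0$, and choose $b'$ in the same way. If $b>0$, arrange that
$$a'-(1-\eta)a<b'-(1-\eta)b.\tag{8}$$
Put $N=\lceil e^{a'\ell}\rceil$ and $m=\lceil e^{b'\ell}\rceil$.

*Tiles* are the closed cubes of a grid of side $10r$. *Blocks* form a coarser grid and consist of $k^d$ tiles, where $k\ge2$ is minimal with $(k-1)k^{d-1}\ge N$. Let
$$\bar m=\left\lfloor\frac{(1-\eta)c\Delta^\theta}{6(10rk)^d}\right\rfloor.$$
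Since $a'+b'<d_*$, we have $mNr^d=o(\Delta^\theta)$, and hence $m=o(\bar m)$.

Take a self-avoiding nearest-neighbor path in $\mathbb Z^d$ that starts at $0$, has $\bar m$ steps, and has diameter $O(\bar m^{1/d})$. We require its first coordinate to be nondecreasing and to increase in the first and last steps. Such a path is obtained by traversing a cube layer by layer.

Dilate the path by 6 and fill in the intermediate points. This gives a chain of blocks $\Lambda_0\ni0,\Lambda_1,\dots,\Lambda_{6\bar m}$, in which blocks are disjoint whenever their indices differ by at least 3. Their union $\Sigma$ has diameter $O(\Delta^{\theta/d})$ and volume $(1-\eta+o(1))c\Delta^\theta$.

Attach a cube of tiles $C_1$ to the left face of $\Lambda_0$, and another, $C_2$, to the right face of $\Lambda_{6\bar m}$. Their side is the least multiple of $10r$ that exceeds both $2(2g_n/L)^{1/\alpha}$ and $\mu(\Sigma)^{1/d}$. The diameter of $\Omega=C_1\cup\Sigma\cup C_2$ tends to zero.

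Cut the chain at the $2m$ blocks $\Lambda_{6j-3}$ with $1\le j\le m$ or $\bar m-m<j\le\bar m$. The chain runs straight through each of them. Slice such a block into $k$ slabs of tiles parallel to the direction of the chain, and give the slabs alternately to the preceding and the following piece.

This divides $\Omega$ into *chambers* $\Omega_0\supset C_1,\Omega_1,\dots,\Omega_{2m}\supset C_2$, each connected through tile faces. The middle chamber satisfies
$$\mu(\Omega_m)=(1-\eta+o(1))c\Delta^\theta.\tag{9}$$
The $j$th *wall* is $\Omega_{j-1}\cap\Omega_j$, and $W$ is the union of the walls. On each wall, select $N$ of the tile faces between neighboring slabs as *sites*.

*Step 2: the densities.* For a set $A$, let
$$s_A=\tfrac L2\big(\operatorname{dist}(\cdot,\mathbb R^d\setminus A)^\alpha-\operatorname{dist}(\cdot,A)^\alpha\big),$$
and define
$$f_0=\min\{\Delta,\ L\operatorname{dist}(\cdot,W)^\alpha,\ s_\Omega\},\qquad f=\max\{f_0,s_{C_1},s_{C_2}\}.$$
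To build a *bridge* at a site, let $\gamma$ be the segment between the centers of its two tiles, and take the maximum of $f$ and $\Delta-L\operatorname{dist}(\cdot,\gamma)^\alpha$.

This changes nothing outside $\Omega$, because there $\operatorname{dist}(\cdot,\gamma)^\alpha\ge\frac12(5r)^\alpha+\frac12\operatorname{dist}(\cdot,\Omega)^\alpha$. Inside $\Omega$ we have $f\ge0$, so changes occur only within distance $\sigma=o(r)$ of $\gamma$. There $f=\min\{\Delta,L|x_1|^\alpha\}$, in coordinates centered at the site with first axis along $\gamma$. Hence the bridge adds to $f$ the function
$$\varphi=(\Delta-L|x_1|^\alpha-L|x'|^\alpha)_+ .$$
These functions have disjoint supports for different sites, and
$$\chi^2:=\frac n\lambda\int\varphi^2\,d\mu=2(1-\eta)(\sqrt a+\sqrt b)^2\,\ell.\tag{10}$$

A *configuration* has no bridge on one wall, say wall $j^*$, and exactly one bridge on every other wall. Its density is
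$$h=\max\Big\{\lambda+f+\sum_{\text{bridges}}\varphi,\ \ \min\{\lambda/2,(\zeta-L|x|^\alpha)_+\}\Big\}.$$
By the assumption on $\lambda$, the integral of $h$ is less than one for $\zeta=0$. So a bounded value of $\zeta$ makes it equal to one, and this value is the same for all configurations. The support lies in a fixed ball $B(0,R_0)$. Condition (1) holds because it is preserved by maxima and minima.

*Step 3: these densities belong to $\mathcal H_n(a,b)$.* For $0<\rho\le\lambda$, the set $M_\rho$ is a tube around $\Omega$, possibly united with a ball around $0$. So it is connected.

Let $\rho=\lambda+y$ with $0<y\le\Delta$. Then $\{f\ge y\}=\{f_0\ge y\}$. If $F$ is a tile face of any dimension, $\min\{\operatorname{dist}(\cdot,F),5r\}$ does not decrease when a point moves straight to the center of its tile, as one checks coordinatewise. The same is therefore true of $f_0$ on $\Omega$.

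Furthermore, $f_0=\Delta$ within distance $r$ of each segment that joins the centers of face-adjacent tiles of one chamber. Since $f_0=0$ on $W$, the set $\{f_0\ge y\}$ has exactly one component per chamber. A bridge adds a convex tube that joins two consecutive components. So $M_\rho$ has exactly two components.

For $\Delta<y\le g_n$, the set $M_{\lambda+y}$ consists of two cubes concentric with $C_1$ and $C_2$. Thus $\rho^*=\lambda$, and we may take $\rho^{**}=\lambda+g_n$. Up to null sets, the clusters are $\bigcup_{j<j^*}\Omega_j$ and $\bigcup_{j\ge j^*}\Omega_j$.

The contact set lies in the five blocks around the cut $j^*$, so the contact number is $O(N)$. For $0\le y\le\Delta$, join two points of a component of $M_{\lambda+y}$ to the centers of their tiles, and join these by a simple path of tile centers in $M_{\lambda+y}$. The narrow part lies in the two end segments and at most $2m$ bridges. For $y>\Delta$, go through the center of the cube. The neck number is therefore $O(m)$. Both numbers satisfy the bounds of Definition 2.3.

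It remains to check (2). For $s\ge\lambda/2$ it holds once $c\ge\mu(X)(2/\lambda)^\theta$. For $s<\lambda/2$, put $v=(2s/L)^{1/\alpha}$ and $G=\{|h-\lambda|\le s\}$. Then
$$G\subset T_v(\Sigma)\cup T_v(\partial C_1)\cup T_v(\partial C_2).$$
Since $\alpha\theta\le1$, we have $v=O(s^\theta)$. So the last two sets have volume $O(s^\theta)$, with a constant independent of $c$, and volume $o(s^\theta)$ if $v\le\sqrt{\delta r}$. There are three cases.

- If $s<\Delta$, the rest of $G$ lies within distance $v$ of the boundaries of the tiles of $\Sigma$. Its volume is $O(\Delta^\theta v/r)=O(\Delta^\theta(s/\Delta)^{1/\alpha}\sigma/r)=o(s^\theta)$.
- If $s\ge\Delta$ and $v\le\sqrt{\delta r}$, then $\mu(T_v(\Sigma))\le(1+o(1))\mu(\Sigma)\le(1-\eta+o(1))cs^\theta$.
- If $v>\sqrt{\delta r}$, then $\Delta=o(s)$. Hence $\mu(T_v(\Sigma))\le O(\Delta^\theta)+(4v)^d\le Cs^\theta$, with $C$ independent of $c$.

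Thus (2) holds for $c\ge c_0$.

*Step 4: the side of the missing bridge cannot be detected.* Under prior I, let $j^*$ be uniform on $\{1,\dots,m\}$. Under prior II, let it be uniform on $\{m+1,\dots,2m\}$. In both cases the bridges are placed independently and uniformly. We show that the two laws of the sample have total variation distance $o(1)$, a relation we denote by $\approx$.

It suffices to treat a Poisson process of intensity $n'h$ with $n'=n+n^{2/3}$, because with probability tending to one it supplies $n$ independent observations. Its restrictions to the supports of the functions $\varphi$ and to the remaining set are independent. The law of the last restriction does not depend on the configuration.

For $\beta\in[0,1]$, let $\Pi_\beta$ be the Poisson law on one such support with intensity $n'(\lambda+f+\beta\varphi)$. Under $\Pi_\beta$, the variable $\log(d\Pi_{\beta'}/d\Pi_0)$ has variance $O(\chi^2)$ and mean
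$$n'\int\Big[(\lambda+f+\beta\varphi)\log\Big(1+\frac{\beta'\varphi}{\lambda+f}\Big)-\beta'\varphi\Big]d\mu .$$
Since $f$ and $\varphi$ tend to zero uniformly on the support, Chebyshev's inequality gives
$$\log(d\Pi_{\beta'}/d\Pi_0)=(\beta\beta'-\beta'^2/2)\chi^2+o_P(\ell)\qquad\text{under }\Pi_\beta.\tag{11}$$

For equivalent laws $P',P''$, let $\operatorname{Mix}_N(P',P'')$ be the law of $N$ coordinates of which a uniformly chosen one is drawn from $P'$ and the others, independently, from $P''$. Its density with respect to $(P'')^N$ is the average of $N$ independent copies of $dP'/dP''$. Truncate these at $T$ and bound the variance, as is usual in minimax testing (Ingster and Suslina, 2003). This yields
$$\big\|\operatorname{Mix}_N(P',P'')-(P'')^N\big\|_{TV}\le P'(dP'/dP''>T)+\sqrt{T/N}.\tag{12}$$

A wall without a bridge has law $P_0=\Pi_0^N$, and a wall with a bridge has law $P_1=\operatorname{Mix}_N(\Pi_1,\Pi_0)$. Put $\beta=\sqrt a/(\sqrt a+\sqrt b)$. Then
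$$\operatorname{Mix}_N(\Pi_\beta,\Pi_0)\approx P_0.\tag{13}$$
This is trivial for $a=0$. For $a>0$ it follows from (11) and (12), because $\beta^2\chi^2/2=(1-\eta)a\ell$ and $(1-\eta)a<a'$.

We claim that $\operatorname{Mix}_m(P_0,P_1)\approx P_1^m$. If $b=0$, then $\beta=m=1$, and this is (13).

Let $b>0$. The ratio $dP_1/dP_0$ is at least $1/N$ times the likelihood ratio at any single site. Under $\operatorname{Mix}_N(\Pi_\beta,\Pi_0)$, apply (11) at the distinguished site to get
$$\log\frac{dP_1}{dP_0}\ge-\log N+\big(\beta-\tfrac12\big)\chi^2-o_P(\ell)=\big((1-\eta)(a-b)-a'-o_P(1)\big)\ell .$$
By (13), the same bound holds under $P_0$. By (8), there is then a $b''<b'$ with $P_0(dP_0/dP_1>e^{b''\ell})\to0$. Now (12), with $m$ in place of $N$, proves the claim.

The two priors give the laws $\operatorname{Mix}_m(P_0,P_1)\otimes P_1^m$ and $P_1^m\otimes\operatorname{Mix}_m(P_0,P_1)$. Both are $\approx P_1^{2m}$.

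*Step 5: conclusion.* The loss is a pseudometric on unordered pairs of sets. The clusterings of a configuration of type I and one of type II are at distance at least $2\mu(\Omega_m)$. Indeed, one matching misplaces $\Omega_m$ in both symmetric differences. The other misplaces $C_1$ and $C_2$, each of which has volume at least $\mu(\Omega_m)$.

For any estimate, the smallest loss against type I and the smallest loss against type II therefore sum to at least $2\mu(\Omega_m)$. By Step 4, the average of the two Bayes risks is at least $(1-o(1))\mu(\Omega_m)$. With (9),
$$\liminf_{n\to\infty}\varepsilon^{-\theta}\mathcal R_n(a,b)\ge(1-\eta)^{1+\alpha\theta/q}\,c\,\kappa(\lambda,a,b)^\theta .$$
Letting $\eta\to0$ completes the proof. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*, 36.

Bokowski, J. and Sperner, E. (1979). Zerlegung konvexer Körper durch minimale Trennflächen. *J. Reine Angew. Math.*, 311/312.

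Bubenik, P., Carlsson, G., Kim, P. T., and Luo, Z. (2009). Statistical topology via Morse theory, persistence and nonparametric estimation. arXiv:0908.3668.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.*, 46.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inform. Theory*, 60.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields*, 99.

Ester, M., Kriegel, H.-P., Sander, J., and Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

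Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 5.

Maz'ya, V. (2011). *Sobolev Spaces*, 2nd edition. Springer.

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15.

Sriperumbudur, B. K. and Steinwart, I. (2012). Consistency and rates for clustering with DBSCAN. In *AISTATS*.

Steinwart, I. (2011). Adaptive density level set clustering. In *COLT*.

Steinwart, I. (2015). Fully adaptive density-based clustering. *Ann. Statist.*, 43.

Steinwart, I., Sriperumbudur, B. K., and Thomann, P. (2023). Adaptive clustering using kernel density estimators. *J. Mach. Learn. Res.*, 24.

Wang, D., Lu, X., and Rinaldo, A. (2019). DBSCAN: Optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20.
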